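# One Step of Policy Iteration Can Destroy Differentiability Away from the Origin: Counterexamples, Regularity, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time policy iteration differentiates the cost of the current policy. Meng et al. (2024) base their convergence analysis of neural policy iteration on the claim that this cost is continuously differentiable away from the origin. We construct a polynomial control-affine problem on $\mathbb R^4$, with zero linearization and optimal value $|x|^2$, on which the claim fails for every non-optimal analytic critic. The greedy policy of any real-analytic function other than $|x|^2+\text{const}$, including any tanh network, is locally stabilizing with finite cost. That cost is not Hölder continuous at any nonzero point of the domain of attraction, and we determine its logarithmic modulus of continuity up to constants. On the same problem, exact policy iteration cannot complete two steps from any non-optimal analytic admissible policy. Adding a linear damping $\varepsilon$ restores smoothness. From a quadratic critic arbitrarily close to the optimal value, however, the policies then exceed $\exp(c\varepsilon^{-a})$ in size for $c\varepsilon^{-a}$ iterations as $\varepsilon\to0$. The exponent $a<1$ can be made arbitrarily close to $1$ by raising the degree of the system.

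## 1 Introduction

Policy iteration (PI) replaces the Hamilton–Jacobi–Bellman (HJB) equation by a sequence of linear equations, the generalized HJB (GHJB) equations. Each step computes the cost of a feedback law and builds the next feedback from the gradient of that cost. The classical convergence theorems assume that this gradient exists (Leake & Liu, 1967; Saridis & Lee, 1979).

Meng et al. (2024) set out to remove the assumption. Their motivating example is $\dot x=xu$ with running cost $x^2+u^2$. Its linearization is zero, and its optimal value $2|x|$ has a kink at the origin. They claim that the origin is the only possible singularity, so that every admissible policy has a cost in $C(\Omega)\cap C^1(\Omega\setminus\{0\})$ (their Proposition 4.1). From this they deduce that exact PI is well defined and converges (their Theorem 4.4), and that neural PI tracks its values and policies (their Theorem 4.9).

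We ask how much of this holds for polynomial data and a smooth optimal value.

1. Must the cost of an analytic admissible policy be differentiable at some nonzero point?
2. If not, does it help to start close to the optimum, or to choose the analytic starting point carefully?
3. Does the difficulty disappear when the closed loop is exponentially stable?

One family of problems on $\mathbb R^4$, all with $V^*(x)=|x|^2$, gives negative answers. Our contributions are the following.

1. For a problem with zero linearization, one PI step sends **every** analytic function other than $V^*+\text{const}$ to a function whose oscillation at scale $\delta$ has order $(\log 1/\delta)^{-\gamma}$ at **every** nonzero point of its domain (Theorem 4.1). Exact PI stops by its second step from every non-optimal analytic admissible policy (Theorem 4.2). This disproves Proposition 4.1, Corollary 4.2 and Theorem 4.4(1) of Meng et al.
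2. On this problem, evaluating such a greedy policy to accuracy $\vartheta$ forces the next controller to reach size $\exp(c\vartheta^{-1/\gamma})$, for any $C^1$ approximator. The exponent is sharp (Corollary 4.4).
3. With a small linear damping $\varepsilon$ and a fixed quadratic critic near $V^*$, all iterates are smooth, but the policies need at least $c\varepsilon^{-a}$ steps to return to bounded size (Theorem 4.5).
4. We give an explicit system of degree seven, solvable by quadratures, for which the cost of the zero policy is differentiable at no point outside two planes (Proposition 5.1).

**Related work:** (1) The closest positive result is due to Ehring, Azmi & Haasdonk (2025, Theorem 2.4). For smooth data, a smooth policy that is locally *exponentially* stabilizing has a smooth cost. They also point out that admissibility has often been taken, without proof, to imply differentiability. Theorem 4.1 shows what can happen without exponential stability, and Theorem 4.5 limits any quantitative form of their result.

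Tang, Tran & Zhang (2023) observe that PI may lose a derivative per step, and they regularize it by numerical viscosity; see also Cho & Kim (2026). In our example a single step passes from analytic functions to functions with no Hölder exponent. Kunisch & Vásquez-Varas (2023) study nonsmooth *optimal* values, whereas ours is quadratic. Ahmadi & El Khadir (2018) give a globally asymptotically stable polynomial field with no analytic Lyapunov function.

(2) It is classical that sums along chaotic orbits can be nowhere differentiable (Kaplan, Mallet-Paret & Yorke, 1984; Hadjiloucas, Nicol & Walkden, 2002). Comparing sums along different orbits to obstruct regularity goes back to Livšic (1971). Wang, Herbert & Gao (2023) relate fractal objectives in discounted reinforcement learning to positive Lyapunov exponents. We use these ideas together with the polar blow-up of a degenerate equilibrium (Takens, 1974) and the attractor of Plykin (1974).

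Our setting differs in that every trajectory under consideration converges to the origin and there is no discount. The conclusion also covers all non-optimal analytic critics rather than generic ones. We know of no earlier polynomial example with these properties.

## 2 Problem formulation

Consider
$$\dot x=f(x)+g(x)u,\qquad L(x,u)=Q(x)+|u|^2,$$
where $f(0)=0$ and $Q$ is positive definite. For a locally Lipschitz policy $\kappa$, let $\phi(t;x)$ be the closed-loop flow and $\mathcal D_\kappa$ the set of points that it attracts to the origin. Put
$$L_\kappa(x)=L(x,\kappa(x)),\qquad V_\kappa(x)=\int_0^\infty L_\kappa(\phi(t;x))\,dt .$$

**Definition 2.1** (as in Meng et al.). A policy $\kappa$ is *admissible* on $\Omega$ if it is Lipschitz on $\Omega$, $\kappa(0)=0$, $\Omega\subseteq\mathcal D_\kappa$, and $V_\kappa$ is finite on $\Omega$.

The optimal value $V^*$ is the infimum of these costs. The *greedy policy* of a differentiable function $W$, called a *critic*, is
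$$\kappa[W](x)=-\tfrac12 g(x)^TDW(x)^T\quad(x\neq0),\qquad \kappa[W](0)=0 .$$
Exact-PI is the iteration $V_i=V_{\kappa_i}$, $\kappa_{i+1}=\kappa[V_i]$.

Suppose $\kappa$ is admissible on a forward-invariant set $\Omega$. Integration along trajectories shows that any solution in $C(\Omega)\cap C^1(\Omega\setminus\{0\})$ of the GHJB equation
$$L_\kappa+DV\,(f+g\kappa)=0,\qquad V(0)=0, \tag{1}$$
equals $V_\kappa$. So if $V_\kappa$ is not in this class, then (1) has no solution in it.

Write
$$\omega_V(x,\delta)=\sup_{|y-x|\le\delta}|V(y)-V(x)| .$$
We call $V$ *Hölder at $x$* if $\omega_V(x,\delta)=O(\delta^\alpha)$ for some $\alpha>0$. Differentiability at $x$ implies this property.

The following elementary estimates are the benchmarks for our lower bounds. They are proved in Appendix B.

**Proposition 2.2.** *Let $\kappa$ be admissible on the closed unit ball $\Omega$, and let $\Omega$ be forward invariant. Suppose $F=f+g\kappa$ and $L_\kappa$ are Lipschitz on $\Omega$.*

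1. *If $V_\kappa(\phi(t;x))\le Ct^{-b}$ on $\Omega$ for some $b>0$, then $|V_\kappa(x)-V_\kappa(y)|\le C'(\log 1/|x-y|)^{-b}$ whenever $|x-y|\le1/2$.*
2. *Suppose $F$ and $L_\kappa$ are $C^1$, and that on $\Omega$ we have $|\phi(t;x)|\le e^{-\varepsilon t}$, $\|DF(x)+\varepsilon I\|\le M|x|$ and $|DL_\kappa|\le M$. Then $V_\kappa$ is Lipschitz with constant $M\varepsilon^{-1}e^{M/\varepsilon}$.*

## 3 Construction

Near the origin, the direction $x/|x|$ will move chaotically, and much faster than the radius decays. The input will vanish on one invariant plane, so that every greedy policy is optimal on that plane. Close to any state we will find two trajectories that stay together for a long time. One then settles onto the plane, while the other keeps paying for the error of the critic. The proofs for this section are in Appendix B.

### 3.1 A polynomial flow on the sphere

Let $\Pi=\{x\in\mathbb R^4:x_3=x_4=0\}$ and $\Gamma=\Pi\cap S^3$.

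**Proposition 3.1.** *There is a homogeneous polynomial field $f_0$ on $\mathbb R^4$, of odd degree $d\ge3$, with $x\cdot f_0(x)=0$, whose restriction $X$ to $S^3$ has the following properties.*

1. *The nonwandering set of $X$ consists of finitely many hyperbolic repelling periodic orbits and one transitive hyperbolic attractor $\Lambda$. The attractor contains no equilibrium and is not a single orbit.*
2. *The circle $\Gamma$ is a periodic orbit in $\Lambda$ with positive Floquet multipliers.*
3. *No nonzero homogeneous polynomial vanishes on $\Lambda$.*

### 3.2 The control problem

Fix an even integer $p>d$ and a number $\varepsilon\in[0,1]$. Put $h(x)=|x|^p(x_3^2+x_4^2)$ and
$$f=f_0-(\varepsilon+|x|^p)x+\tfrac12h^2x,\qquad g=hI_4,\qquad Q=2(\varepsilon+|x|^p)|x|^2. \tag{2}$$
These data are polynomial, and the system is fully actuated outside $\Pi$. For $\varepsilon=0$ its linearization is zero, as it is for $\dot x=xu$.

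**Proposition 3.2.** *Problem (2) has optimal value $V^*=|x|^2$ and globally stabilizing optimal policy $\kappa^*=-hx$. Every locally Lipschitz policy $\kappa=\kappa^*+e$ with $\kappa(0)=0$ makes the origin asymptotically stable, and*
$$V_\kappa(x)=|x|^2+\int_0^\infty|e(\phi(t;x))|^2\,dt\qquad\text{on }\mathcal D_\kappa . \tag{3}$$
*If $W$ is smooth and $|DW-DV^*|\le1$ on the closed unit ball, then this ball is forward invariant under $\kappa[W]$ and lies in $\mathcal D_{\kappa[W]}$.*

## 4 Regularity analysis

All results in this section concern problem (2), and their proofs are in Appendix C. We set
$$\nu=p-d+1,\qquad a=\nu/p .$$
A *non-optimal analytic critic* is a real-analytic function $W:\mathbb R^4\to\mathbb R$ such that $W-V^*$ is not constant. Its *order* $j\ge1$ is the degree of the lowest nonconstant term in the Taylor series of $W-V^*$ at the origin.

### 4.1 Regularity analysis for exact-PI

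**Theorem 4.1** (Loss of regularity in one step). *Let $\varepsilon=0$ and let $W$ be a non-optimal analytic critic of order $j$. Put $\kappa=\kappa[W]$ and $\gamma=(p+2j+2)/\nu$. Then $V_\kappa$ is finite and continuous on $\mathcal D_\kappa$. For every $x\in\mathcal D_\kappa\setminus\{0\}$ there are $c,C>0$ such that, for all small $\delta$,*
$$c\,(\log1/\delta)^{-\gamma}\le\omega_{V_\kappa}(x,\delta)\le C\,(\log 1/\delta)^{-\gamma}.$$
*In particular, $V_\kappa$ is neither differentiable nor Hölder at any nonzero point of $\mathcal D_\kappa$.*

For example, take $W=(1+\sigma)|x|^2$ with any $\sigma>0$. The policy $\kappa=(1+\sigma)\kappa^*$ is polynomial and globally stabilizing, and its cost is differentiable at no point of $\mathbb R^4\setminus\{0\}$. By Proposition 2.2(1), a power of the logarithm is the worst possible type of modulus when the remaining cost decays polynomially in time.

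An initial policy need not be greedy. For analytic policies, this freedom gains at most one step.

**Theorem 4.2** (Breakdown of exact-PI). *Let $\varepsilon=0$. Let $\kappa_0$ be smooth and admissible near the origin, with a Taylor series there that differs from that of $\kappa^*$. Suppose that $V_0$ is differentiable on a punctured ball about the origin, and that $\kappa_1$ is Lipschitz on that ball. Then $\kappa_1$ is admissible on a smaller ball, and $V_1$ is not Hölder at any nonzero point of it. Hence $\kappa_2$ is undefined at all these points.*

**Remark 4.3.** Some hypothesis at the origin is needed. Suppose a smooth, globally stabilizing policy equals $\kappa^*$ near the origin. Its cost equals $|x|^2$ there, is smooth everywhere, and is proper by (3). The next policy is therefore again smooth, globally stabilizing and equal to $\kappa^*$ near the origin. In this case exact-PI continues forever.

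### 4.2 Lower bound for policy iteration using neural approximations

A network of any depth with tanh hidden units and a linear output is analytic and bounded on $\mathbb R^4$. It is therefore a non-optimal analytic critic. So Theorem 4.1 applies to every policy that the algorithms ELM-PI and PINN-PI of Meng et al. can produce with tanh units. Accurate evaluation of such a policy makes the next controller very large.

**Corollary 4.4.** *In the setting of Theorem 4.1, let $B\subset\mathcal D_\kappa\setminus\Pi$ be a closed ball. There are $c,C>0$ such that the following holds for all small $\vartheta$. Every $C^1$ function $\hat V$ with $|\hat V-V_\kappa|\le\vartheta$ on $B$ satisfies*
$$\max_B|\kappa[\hat V]|\ge\exp(c\vartheta^{-1/\gamma}).$$
*Some smooth $\hat V$ of this accuracy satisfies $\max_B|\kappa[\hat V]|\le\exp(C\vartheta^{-1/\gamma})$.*

The accuracy hypothesis can be checked through the residual. Suppose $\hat V(0)=0$ and the residual of (1) is at most $\vartheta L_\kappa$ in absolute value on a forward-invariant subset of $\mathcal D_\kappa$. Integration then gives $|\hat V-V_\kappa|\le\vartheta V_\kappa$ there. See Liu (2026) for residual certificates of this kind.

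### 4.3 Lower bound under exponential stability

**Theorem 4.5.** *Let $W$ be a non-optimal analytic critic with*
$$|DW-DV^*|\le1\ \text{ for }|x|\le1,\qquad DW(x)\,x\ge|x|^2\ \text{ for }|x|\ge1 .$$
*Start exact-PI from $\kappa_0=\kappa[W]$. For every $\varepsilon\in(0,1]$, all iterates are smooth, and all policies are globally asymptotically and locally exponentially stabilizing.*

*For each closed ball $B$ disjoint from $\Pi$ there are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$\max_B|\kappa_i|\ge\exp(c\varepsilon^{-a})\quad\text{for }1\le i\le c\varepsilon^{-a},\qquad \max_B|\kappa_1|\le\exp(C\varepsilon^{-a}).$$

The hypotheses hold for $W=(1+\sigma)|x|^2$ with $0<\sigma\le1/2$. Neither $\kappa_0$ nor $\kappa^*$ depends on $\varepsilon$.

The exponent $a=1-(d-1)/p$ tends to $1$ as $p\to\infty$. Under the uniform bounds of Proposition 2.2(2), which $\kappa_0$ satisfies, the exponent for the first step cannot exceed $1$ on the unit ball.

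Every iterate has $D\kappa_i(0)=0$, which is the gain prescribed by the linearized problem. The gain-matching loss of Meng et al. (Section 3.4) therefore vanishes throughout and does not detect the growth.

## 5 An explicit example

The field $f_0$ above is obtained by polynomial approximation. If we ask only for one policy with a rough cost, an explicit integrable system suffices. Write $y=x_1+ix_2$ and $z=x_3+ix_4$. Let the drift $f$ be
$$\dot y=(-1+i)|x|^6y,\qquad \dot z=-|x|^6z+ix_1z, \tag{4}$$
and put $g=|x|^2x_3I_4$ and $Q=2|x|^8+|x|^6x_3^2$.

**Proposition 5.1.** *This problem has $V^*=|x|^2$. The policy $\kappa_0=0$ is admissible on $\mathbb R^4$, and $V_0$ is not differentiable at any point with $y\ne0$ and $z\ne0$.*

Here $z$ is an oscillator whose frequency $x_1$ changes sign infinitely often. Each sign change contributes one term of a Weierstrass-type series to the cost. The proof, in Appendix D, is independent of the rest of the paper.

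## 6 Conclusions

Polynomial data, a quadratic optimal value and an analytic starting point close to the optimum do not make exact-PI well defined. When the linearization vanishes, the singularities of policy evaluation can fill the whole punctured domain. A regularity theory for such problems needs further hypotheses or a regularized evaluation step. Exponential stability restores smoothness, but bounds on the policies can be exponential in a power of the inverse stability margin. Appendix E lists the limitations of these results.

## References

- Ahmadi, A. A. and El Khadir, B. A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function. *Systems & Control Letters*, 121, 2018.
- Cho, N. and Kim, Y. Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: a viscosity approach. arXiv:2604.10191, 2026.
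- Ehring, T., Azmi, B., and Haasdonk, B. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.
- Fisher, T. and Hasselblatt, B. *Hyperbolic Flows*. European Mathematical Society, 2019.
- Hadjiloucas, D., Nicol, M., and Walkden, C. Regularity of invariant graphs over hyperbolic systems. *Ergodic Theory Dynam. Systems*, 22, 2002.
- Johnsen, J. Simple proofs of nowhere-differentiability for Weierstrass's function and cases of slow growth. *J. Fourier Anal. Appl.*, 16, 2010.
- Kaplan, J. L., Mallet-Paret, J., and Yorke, J. A. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems*, 4, 1984.
- Katok, A. and Hasselblatt, B. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
- Kunisch, K. and Vásquez-Varas, D. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.
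- Leake, R. and Liu, R.-W. Construction of suboptimal control sequences. *SIAM J. Control*, 5, 1967.
- Liu, J. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545, 2026.
- Livšic, A. N. Homology properties of Y-systems. *Math. Notes*, 10, 1971.
- Meng, Y., Zhou, R., Mukherjee, A., Fitzsimmons, M., Song, C., and Liu, J. Physics-informed neural network policy iteration: algorithms, convergence, and verification. *ICML*, 2024. arXiv:2402.10119.
- Plykin, R. V. Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR-Sb.*, 23, 1974.
- Pugh, C. and Shub, M. The Ω-stability theorem for flows. *Invent. Math.*, 11, 1970.
- Saridis, G. N. and Lee, C.-S. G. An approximation theory of optimal control for trainable manipulators. *IEEE Trans. Syst. Man Cybern.*, 9, 1979.
- Takens, F. Singularities of vector fields. *Publ. Math. IHÉS*, 43, 1974.
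- Tang, W., Tran, H. V., and Zhang, Y. P. Policy iteration for the deterministic control problems – a viscosity approach. arXiv:2301.00419, 2023.
- Wang, T., Herbert, S., and Gao, S. Fractal landscapes in policy optimization. *NeurIPS*, 2023.

## A Basic properties of hyperbolic attractors

We use the following standard facts; see Katok & Hasselblatt (1995) and Fisher & Hasselblatt (2019).

**(H1)** There is a smooth diffeomorphism of $S^2$ whose nonwandering set consists of four hyperbolic periodic sources and a one-dimensional, topologically mixing hyperbolic attractor (Plykin, 1974).

**(H2)** Axiom A flows without cycles are $\Omega$-stable (Pugh & Shub, 1970). Together with the persistence of hyperbolic sets, this makes property 1 of Proposition 3.1 open in the $C^1$ topology.

Now let $\psi_s$ be a flow with that property, and let $\Gamma\subset\Lambda$ be a periodic orbit.

**(H3)** The strong stable and strong unstable manifolds of points of $\Lambda$ are curves. The set $\Lambda$ contains the weak unstable surfaces of its points and has local product structure. Each of the following is dense in $\Lambda$: the periodic points, the points with dense forward orbit, and $W^s(\Gamma)\cap\Lambda$.

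By the product structure, every nontrivial arc of a strong unstable manifold therefore meets $W^s(\Gamma)$ transversally. It also contains a point whose forward orbit is dense in $\Lambda$.

**(H4)** There are $t_0>0$ and a compact neighborhood $N$ of $\Lambda$ with $\psi_{t_0}(N)\subset\operatorname{int}N$ and $\bigcap_{k\ge0}\psi_{kt_0}(N)=\Lambda$. They can be chosen so that $N$ carries a continuous field of narrow cones about the strong unstable direction. The derivative $D\psi_{t_0}$ maps these cones strictly into themselves and expands their vectors by a factor of at least $3$.

We also use the inclination lemma. The forward images of an arc transverse to $W^s(\Gamma)$ contain arcs arbitrarily close to local strong unstable curves of points of $\Gamma$.

## B Proofs in Sections 2 and 3

**Proof of Proposition 2.2.** For part 1, Gronwall's inequality gives
$$|V_\kappa(x)-V_\kappa(y)|\le Ce^{CT}|x-y|+CT^{-b}\qquad(T>0).$$
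Take $T$ to be a small multiple of $\log(1/|x-y|)$. For part 2, the variational equation gives $\|D_x\phi(t;x)\|\le e^{-\varepsilon t+M/\varepsilon}$. Multiply by $M$ and integrate in $t$. ∎

**Proof of Proposition 3.1.**

**Step 1: a smooth field.** Let $P$ be an iterate of the map in (H1) that preserves orientation, fixes the sources, and fixes a point $q_0$ of the attractor. Let $q_1$ be a source. The map $P$ is isotopic to the identity relative to $\{q_0,q_1\}$. Its suspension is thus a flow on $S^2\times S^1$ with periodic orbits $\{q_0\}\times S^1$ and $\{q_1\}\times S^1$.

Remove a thin tube about the second orbit, with boundary transverse to the flow. What remains is a solid torus with core $\{q_0\}\times S^1$, and the flow enters it along its boundary.

The space $S^3/\{\pm1\}$ is the union of two solid tori, whose cores are the images of $\Gamma$ and of the circle $\{x_1=x_2=0\}$. Place the above flow on the first torus, matching the cores. On the second, place a flow whose core is a hyperbolic repelling orbit and whose other orbits all exit transversally. Glue along a collar and lift to $S^3$.

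The result is a smooth odd field $X_0$. Its attractor is the suspension of the attractor of $P^2$, which is transitive because $P$ is mixing there. The multipliers of $\Gamma$ are the squares of the real eigenvalues of $DP(q_0)$. All other basic sets are repelling orbits, so there are no cycles. Properties 1 and 2 hold for $X_0$.

**Step 2: a polynomial field.** Extend $X_0$ radially, with a cutoff near the origin, to a smooth odd field on $\mathbb R^4$. Its last two components vanish on $\Pi$. Approximate it in $C^1$ on the unit ball by a polynomial field $Z$, and make three changes:

- For $k=3,4$, replace $Z_k(x)$ by $Z_k(x)-Z_k(x_1,x_2,0,0)$.
- Take the odd part of $Z$.
- Replace $Z$ by $Z-(x\cdot Z)x$.

Each change is $C^1$-small on $S^3$. The resulting field is odd, tangent to $S^3$ and tangent to $\Gamma$. Multiplying its homogeneous parts by powers of $|x|^2$ gives a homogeneous field $f_0$ of odd degree $d\ge3$ with the same restriction $X$ to $S^3$.

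Property 1 holds by (H2). The circle $\Gamma$ is still a saddle periodic orbit with positive multipliers, so it lies in $\Lambda$.

**Step 3: property 3.** Every $\theta\in\Lambda$ is a limit of other points of $\Lambda$ on its local strong stable curve. Otherwise, by the product structure, $\Lambda$ would coincide near $\theta$ with a disc in one weak unstable surface. Such a surface contains at most one periodic orbit, which contradicts the density of periodic points.

Suppose a smooth function on $S^3$ vanishes on $\Lambda$. At each $\theta\in\Lambda$ its derivative vanishes along the weak unstable surface and along the strong stable curve. Hence its differential vanishes on $\Lambda$. By induction, all its derivatives vanish on $\Lambda$. If the function is analytic, it is zero. ∎

**Proof of Proposition 3.2.** Since $x\cdot f_0=0$,
$$L(x,u)+2x\cdot(f+hu)=|u+hx|^2 .$$
Integrating along a trajectory that tends to the origin gives (3). The closed loop is
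$$\dot x=f_0-(\varepsilon+|x|^p)x+\Delta,\qquad \Delta=h\,(e-\tfrac12hx). \tag{5}$$
Write $r=|x|$. Since $\Delta=O(r^{p+3})$, we have
$$\dot r\le-\varepsilon r-\tfrac12r^{p+1} \tag{6}$$
near the origin. For $e=0$, inequality (6) holds everywhere, so $\kappa^*$ is globally stabilizing and optimal.

For $\kappa=\kappa[W]$ we have $e=-\frac12h\,D(W-V^*)^T$. The last hypothesis gives $h|e|\le\frac12r^{2p+4}$ for $r\le1$. So (6) holds on the unit ball. ∎

## C Proofs in Section 4

### C.1 Two nearby solutions with different futures

A *perturbation of size $\eta$* is a continuous field $Y(s,\theta)$ tangent to $S^3$, defined for $s\ge0$, whose supremum and Lipschitz constant in $\theta$ are at most $\eta$. Consider
$$\theta'=X(\theta)+Y(s,\theta). \tag{7}$$

**Lemma C.1.** *Let $U\subset S^3$ be an open set that meets $\Lambda$. There are $\eta,\lambda>0$ and $K\ge2$ with the following property. Let $Y$ be a perturbation of size $\eta$ that vanishes on $\Gamma$, let $\theta_0\in S^3$, and let $T\ge K$. Then (7) has solutions $\theta_A,\theta_B$ such that:*

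- *(a) $|\theta_A(0)-\theta_0|\le e^{-\lambda T}$;*
- *(b) $|\theta_A(s)-\theta_B(s)|\le e^{-\lambda T}$ for $0\le s\le2T$;*
- *(c) $\operatorname{dist}(\theta_A(s),\Gamma)\le Ke^{-\lambda(s-T)}$ for $s\ge T$;*
- *(d) $\theta_B$ spends time at least $1/K$ in $U$ during every interval of length $K$ in $[KT,\infty)$.*

*Proof.* Constants depend only on $X$ and $U$. We decrease $\eta$ finitely many times.

**Step 1: a block around $\Gamma$.** The multipliers of $\Gamma$ are positive. Floquet theory therefore gives coordinates $(\varphi,\alpha,\beta)\in S^1\times\mathbb R^2$ near $\Gamma=\{\alpha=\beta=0\}$ in which the unperturbed flow satisfies
$$\alpha'=\lambda_+\alpha+O(\alpha^2+\beta^2),\qquad \beta'=-\lambda_-\beta+O(\alpha^2+\beta^2),\qquad\lambda_\pm>0 .$$
Fix a small $\rho$ and put $\mathcal O=\{|\alpha|,|\beta|\le\rho\}$. For small $\eta$, along solutions of (7), $|\alpha|$ strictly increases on the faces $|\alpha|=\rho$ and $|\beta|$ strictly decreases on the faces $|\beta|=\rho$.

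Consider, at any starting time, a path in $\mathcal O$ joining the faces $\alpha=\pm\rho$. The points whose solutions exit through the two faces form disjoint, nonempty, relatively open sets. By connectedness, some solution starting on the path stays in $\mathcal O$ forever. This is Ważewski's argument.

If $Y$ vanishes on $\Gamma$, the total error terms in the equations for $\alpha,\beta$ are $O(\rho+\eta)(|\alpha|+|\beta|)$. The region $|\alpha|>|\beta|$ is then forward invariant within $\mathcal O$, and $|\alpha|$ grows exponentially there. A solution that stays in $\mathcal O$ must therefore satisfy $|\alpha|\le|\beta|$, and then $|\beta|$ decays exponentially. So (c) follows from

- (c′) $\theta_A(s)\in\mathcal O$ for $s\ge T$.

Choose a closed ball $U'\subset U$ centered on $\Lambda$. Speeds are bounded, so after enlarging $K$, condition (d) follows from

- (d′) $\theta_B$ meets $U'$ in every closed interval of length $K$ in $[KT,\infty)$.

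We prove (a), (b), (c′) and (d′) for all perturbations of size $\eta$, whether or not they vanish on $\Gamma$. These four conditions are preserved by locally uniform limits of solutions. By mollifying over rotations, we may thus assume that $Y$ is smooth in $\theta$.

**Step 2: unstable arcs.** Call a regular $C^1$ arc in $N$ *unstable* if it is tangent to the cones of (H4). For small $\eta$, every time-$t_0$ map of (7) sends unstable arcs to unstable arcs and at least doubles their length. Fix a small $l_0$ such that the endpoints of an unstable arc of length $l_0$ are at least $l_0/2$ apart.

We claim that there is $t_1$ such that every unstable arc of length $l_0$ does both of the following under the unperturbed flow, each at some time at most $t_1$.

- (i) Its image contains a path in $\{|\alpha|<3\rho,\ |\beta|<\rho/2\}$ from $\{\alpha<-2\rho\}$ to $\{\alpha>2\rho\}$.
- (ii) Its image meets the open ball concentric with $U'$ and of half the radius.

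Suppose instead that there are arcs $c_k$, with $k\to\infty$, that violate one of these conditions up to time $2kt_0$. Choose a subarc of length $l_0$ in $\psi_{kt_0}(c_k)$ and parametrize it by arclength. A subsequence converges uniformly to a nonconstant path $c$ in $\Lambda$ with
$$\operatorname{diam}\psi_{-it_0}(c)\le3^{-i}l_0\qquad(i\ge0).$$
Thus $c$ covers a nontrivial arc of a local strong unstable manifold. By (H3) and the inclination lemma, it satisfies (i) and (ii) at finite times. Both conditions are open under uniform convergence of paths. This contradicts the choice of $c_k$ and proves the claim.

**Step 3: selecting solutions.** Take $\eta$ so small that (7) stays close to the unperturbed flow for time $t_1$. Within that time, the image of any unstable arc of length $l_0$ contains a path in $\mathcal O$ joining the two exit faces. The arc also has a closed subarc of a fixed length $l_1>0$ all of whose solutions meet $U'$ within time $t_1$.

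An unstable arc of length $l\le l_0$, given at time $s_1$, reaches length $l_0$ within time $C\log(2/l)$. We obtain two conclusions.

- (I) By Step 1, the arc contains a point whose solution stays in $\mathcal O$ from time $s_1+C\log(2/l)$ on.
- (II) The arc contains a point whose solution meets $U'$ in every interval of length $C$ after time $s_1+C\log(2/l)$.

For (II), select the subarc of length $l_1$, wait a fixed multiple of $t_0$ exceeding $t_1$ until its image has length at least $l_0$, and repeat. The preimages of the selected subarcs are compact and nested, so they have a common point.

**Step 4: reaching the attractor.** Choose $t_2$ and an open neighborhood $\mathcal N$ of the repelling orbits on which $\psi_{t_2}$ has Jacobian greater than $3$. The compact set $S^3\setminus\mathcal N$ lies in the basin of $\Lambda$, so some $\psi_{t_3}$ maps it into $\operatorname{int}N$. For small $\eta$, the time-$t_2$ maps of (7) at least double volume on $\mathcal N$. Its time-$t_3$ maps send $S^3\setminus\mathcal N$ into a fixed compact subset of $\operatorname{int}N$.

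Let $\delta$ be small. The sphere has finite volume, so the image of the ball $B(\theta_0,\delta/2)$ cannot lie in $\mathcal N$ at all the times $it_2$ with $i\le C\log(1/\delta)$. Hence one of its solutions is in that compact subset of $\operatorname{int}N$ at a time $s_1\le C\log(1/\delta)$. By Gronwall's inequality, the image of $B(\theta_0,\delta)$ at time $s_1$ contains a ball of radius $\delta^{C}$ inside $N$. It therefore contains an unstable arc $c$ of length $\delta^C$.

**Step 5: conclusion.** Put $\delta=e^{-\lambda T}$ and apply (I) to $c$. If $\lambda$ is small and $K$ is large, the total elapsed time is at most $T$. This gives $\theta_A$ with (a) and (c′).

Next take a subarc of $c$ that contains $\theta_A(s_1)$ and has length $e^{-C'T}$. For large $C'$, Gronwall's inequality, applied forward and backward from $s_1$, gives (b) for every solution through this subarc. Applying (II) to it gives $\theta_B$ with (d′), after enlarging $K$. ∎

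### C.2 Reduction to the sphere

Let $\kappa=\kappa^*+e$ be Lipschitz near the origin, with $e=0$ on $\Pi$. Write $x=r\theta$ with $\theta\in S^3$, and let $\Delta^\perp$ be the component of $\Delta$ orthogonal to $\theta$. By (5),
$$\dot r=-(\varepsilon+r^p)r(1-\mu),\qquad \dot\theta=r^{d-1}\big(X+r^{-d}\Delta^\perp\big),\qquad \mu=\frac{\theta\cdot\Delta}{r(\varepsilon+r^p)} .$$
As a function of $\theta$, the field $\Delta$ has supremum and Lipschitz constant $O(r^{p+3})$. The corresponding bounds for $\mu$ and $r^{-d}\Delta^\perp$ are $O(r^2)$, uniformly in $\varepsilon$.

For $r\le r_0$, with $r_0$ small, use the independent variable
$$s=\int_r^{r_0}\frac{\rho^{d-2}}{\varepsilon+\rho^p}\,d\rho,\qquad\text{for which}\qquad \dot s=r^{d-1}(1-\mu).$$
Then $\theta$ solves (7) with
$$Y=\frac{\mu X+r^{-d}\Delta^\perp}{1-\mu}.$$
This perturbation vanishes on $\Gamma$ and has size $O(r_0^2)$. By (3),
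$$V_\kappa(r_0\theta(0))=r_0^2+\int\ell(s,\theta(s))\,ds,\qquad \ell=\frac{|e(r\theta)|^2\,r^{1-d}}{1-\mu}. \tag{8}$$

If $\varepsilon=0$, then $s$ ranges over $[0,\infty)$ and $r\asymp(1+s)^{-1/\nu}$.

If $\varepsilon>0$ is small, then $s$ ranges over $[0,S_\varepsilon)$ with $S_\varepsilon\le C\varepsilon^{-a}$. The bound $r\le C(1+s)^{-1/\nu}$ holds throughout. The reverse bound holds while $r^p\ge\varepsilon$, hence for $s\le c\varepsilon^{-a}$. In the only case where we use $\varepsilon>0$, both $Y$ and $\ell$ tend to zero as $s\to S_\varepsilon$, and we extend them by zero.

Suppose that $\ell(s,\cdot)$ has Lipschitz constant at most $C(1+s)^M$ for some $M\ge0$. Given $U$, take $r_0$ so small that Lemma C.1 applies, and compare the integrals (8) along $\theta_A$ and $\theta_B$.

- By (b), their parts over $[0,2T]$ differ by at most $CT^{M+1}e^{-\lambda T}$.
- Since $\ell=0$ on $\Gamma$, condition (c) gives the same bound for the rest of the integral along $\theta_A$.
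- Since $\ell\ge0$, condition (d) bounds the rest of the integral along $\theta_B$ from below.

Therefore
$$V_\kappa(r_0\theta_B(0))-V_\kappa(r_0\theta_A(0))\ \ge\ cT\inf_{[KT,2KT]\times U}\ell\ -\ CT^{M+1}e^{-\lambda T}. \tag{9}$$

Now fix $x\in\mathcal D_\kappa\setminus\{0\}$ and require $r_0<|x|$. Choose $\theta_0$ so that $\phi(t_*;x)=r_0\theta_0$ at some time $t_*$. Near $x$, the map $\phi(t_*;\cdot)$ is a bi-Lipschitz homeomorphism, and $V_\kappa-V_\kappa\circ\phi(t_*;\cdot)$ is Lipschitz. Pulling back the two points in (9) gives, for all large $T$,
$$\omega_{V_\kappa}\big(x,Ce^{-\lambda T}\big)\ \ge\ cT\inf_{[KT,2KT]\times U}\ell\ -\ CT^{M+1}e^{-\lambda T}. \tag{10}$$

### C.3 Results in Section 4.1

**Proof of Theorem 4.1.** Let $W_j$ be the term of degree $j$ in $W-V^*$, and put $H=\frac14h^2|DW_j|^2$. This is a nonzero homogeneous polynomial. By Proposition 3.1(3), $H\ge c>0$ on some open set $U\subset S^3$ that meets $\Lambda$.

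Since $e=-\frac12h\,D(W-V^*)^T$, formula (8) gives
$$\ell=r^{2p+2j+3-d}\big(H(\theta)+O(r)\big)=r^{\nu(1+\gamma)}\big(H(\theta)+O(r)\big),$$
where the remainder is also $O(r)$ in Lipschitz norm. For small $r_0$ it follows that
$$\ell+\operatorname{Lip}_\theta\ell\le C(1+s)^{-1-\gamma}\ \text{ on }S^3,\qquad \ell\ge c(1+s)^{-1-\gamma}\ \text{ on }U. \tag{11}$$
The upper bound shows that $V_\kappa$ is finite on $\mathcal D_\kappa$ and continuous at the origin.

Inserting (11) in (10) gives $\omega_{V_\kappa}(x,Ce^{-\lambda T})\ge cT^{-\gamma}$ for large $T$. Taking $\delta=Ce^{-\lambda T}$ proves the lower bound.

For the upper bound, split (8) at time $T$. By Gronwall's inequality and (11),
$$|V_\kappa(r_0\theta)-V_\kappa(r_0\tilde\theta)|\le Ce^{CT}|\theta-\tilde\theta|+CT^{-\gamma}. \tag{12}$$
Take $T$ to be a small multiple of $\log(1/|\theta-\tilde\theta|)$. Trajectories cross the sphere $r=r_0$ transversally. Near $x$, the crossing point and the cost up to the crossing are therefore smooth functions of the initial state. This proves the upper bound, locally uniformly in $x$, and with it continuity. ∎

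**Proof of Theorem 4.2.** Put $e_i=\kappa_i-\kappa^*$ and $E_0=V_0-V^*$. By (6), a small ball is forward invariant under both policies and is attracted to the origin. Since $V_0$ is differentiable there off the origin, it solves (1). The policy $\kappa_1$ minimizes $L(x,u)+DV_0(f+gu)$, so $\frac d{dt}V_0\le-L_{\kappa_1}$ along its trajectories. Hence $V_1\le V_0$, and $\kappa_1$ is admissible on that ball.

The function $e_1=-\frac12h\,DE_0^T$ is Lipschitz and vanishes on $\Pi$. So Section C.2 applies to $\kappa_1$, with
$$\operatorname{Lip}_\theta\ell\le Cr^{3-d}\le C(1+s)^M$$
for some $M$.

Differentiating (3) along trajectories of $\kappa_0$ gives
$$|e_0|^2=-DE_0\,(f+g\kappa_0)\le Cr^d|DE_0|,\qquad\text{so}\qquad |e_1|\ge c\,h\,r^{-d}|e_0|^2 .$$
Let $P_0\neq0$ be the lowest homogeneous term in the Taylor series of $e_0$. By Proposition 3.1(3), $h|P_0|^2\ge c>0$ on some open set $U\subset S^3$ that meets $\Lambda$. For $\theta\in U$ and small $r$, the quantity $|e_1(r\theta)|$ is then bounded below by a constant times a power of $r$. Thus $\ell\ge c(1+s)^{-M'}$ on $U$ for some $M'$.

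By (10), $\omega_{V_1}(x,Ce^{-\lambda T})\ge cT^{1-M'}$ for large $T$, at every nonzero $x$ in the ball. This excludes every Hölder exponent. ∎

### C.4 Results in Sections 4.2 and 4.3

**Proof of Corollary 4.4.** Apply Theorem 4.1 at the center of $B$, and choose $\delta$ so that $c(\log1/\delta)^{-\gamma}=3\vartheta$. Then $\hat V$ changes by at least $\vartheta$ over a distance of at most $\delta$. Hence $\max_B|D\hat V|\ge\vartheta/\delta$. Since $h$ is bounded below on $B$, the lower bound follows.

For the upper bound, mollify $V_\kappa$ at the scale $\delta=\exp(-C\vartheta^{-1/\gamma})$. For large $C$, the locally uniform upper bound on the modulus gives an error of at most $\vartheta$ on $B$. The gradient of the mollified function is $O(1/\delta)$. ∎

**Proof of Theorem 4.5.** For $\kappa_0$ we have $\Delta=-\frac12h^2(DW^T-x)$. The two hypotheses on $W$ therefore give (6) on all of $\mathbb R^4$.

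Every smooth policy has closed-loop linearization $-\varepsilon I$. If $\kappa_i$ is smooth and globally stabilizing, then $V_i$ is smooth by Theorem 2.4 of Ehring et al., quoted in Section 1. It is proper because $V_i\ge|x|^2$, and it decreases at rate at least $Q$ under $\kappa_{i+1}$. Thus $\kappa_{i+1}$ is smooth and globally stabilizing. Induction proves the first assertion.

Now apply Section C.2 to $\kappa_0$, with $x$ the center of $B$. By (6), the time $t_*$ is bounded uniformly in $\varepsilon$, and so are the constants in (10). The upper bound in (11) holds for all $s$, and the lower bound holds for $s\le c\varepsilon^{-a}$. We may therefore take $T$ to be a small multiple of $\varepsilon^{-a}$ in (10). The mean value theorem gives a point $x_\varepsilon\in B$ with
$$|DV_0(x_\varepsilon)|\ge cT^{-\gamma}e^{\lambda T},\qquad\text{hence}\qquad|\kappa_1(x_\varepsilon)|\ge\exp(c_1\varepsilon^{-a}).$$

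Taking $T=S_\varepsilon$ in (12) removes its last term, since $\ell$ vanishes beyond $S_\varepsilon$. This gives $\max_B|\kappa_1|\le\exp(C\varepsilon^{-a})$.

Finally, (1) gives the pointwise inequality
$$|DV_i|\,\big(|f|+h|\kappa_i|\big)\ge|\kappa_i|^2 .$$
Let $M_B$ bound $|f|/h$ on $B$ for all $\varepsilon\le1$. At any point of $B$ where $|\kappa_i|\ge M_B$,
$$|\kappa_{i+1}|=\tfrac h2|DV_i|\ge\tfrac14|\kappa_i| .$$
Hence $|\kappa_i(x_\varepsilon)|\ge4^{1-i}\exp(c_1\varepsilon^{-a})$ for as long as the right-hand side exceeds $M_B$. The lower bound follows with a smaller constant $c$. ∎

## D Proofs in Section 5

**Proof of Proposition 5.1.** We have $x\cdot f=-|x|^8$ and
$$L(x,u)+2x\cdot(f+gu)=|u+g^Tx|^2 .$$
The policy $-g^Tx$ is globally stabilizing, so $V^*=|x|^2$. The zero policy is also globally stabilizing. In the time variable $d\tau=|x|^6dt$, its cost is
$$V_0(x)=|x|^2+\int_0^\infty x_3(\tau)^2\,d\tau .$$
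This is finite because $|x(\tau)|=|x|e^{-\tau}$.

Fix $x$ with $y,z\neq0$. Solving (4) gives
$$y(\tau)=ye^{(-1+i)\tau},\qquad z(\tau)^2=z^2e^{-2\tau}e^{i\Phi(\tau)},$$
where
$$\Phi=\Psi-\Psi(0),\qquad \Psi(\tau)=\operatorname{Re}\frac{2y\,e^{(5+i)\tau}}{(5+i)|x|^6}.$$
Replacing $x$ by $\xi^{-1/5}x$ multiplies $\Phi$ by $\xi$. With $\alpha_0=\arg z^2$, we obtain
$$\xi^{2/5}V_0(\xi^{-1/5}x)=|x|^2+\tfrac14|z|^2+\tfrac12|z|^2w(\xi),\qquad w(\xi)=\int_0^\infty e^{-2\tau}\cos\big(\alpha_0+\xi\Phi(\tau)\big)\,d\tau .$$
The function $w$ is defined and bounded on $\mathbb R$. If $V_0$ were differentiable at $x$, we would have $|w(\xi)-w(1)|\le C|\xi-1|$ for all $\xi$. We contradict this by the frequency localization used for Weierstrass's function (see Johnsen, 2010).

Let $\tau_0$ be a local maximum point of $\Psi$. Put $v=\Psi/\Psi(\tau_0)$ and $A_m=e^{10\pi m}\Psi(\tau_0)$. The critical values of $v$ are $(-e^{5\pi})^k$ for $k\in\mathbb Z$, and $v''(\tau_0)=-26$.

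Choose $\chi\in C_c^\infty((\frac12,2))$ equal to $1$ near $1$. Let $G$ be the Schwartz function with $\int G(u)e^{itu}du=\chi(t)$. Since $\int G=0$, our assumption gives
$$I_m:=\int w(1+u/A_m)\,G(u)\,du=O(A_m^{-1}). \tag{13}$$

On the other hand, Fubini's theorem and the substitution $\tau=2\pi m+\sigma$ give, for large $m$,
$$I_m=\frac{e^{-4\pi m}}2\sum_\pm e^{\pm i(\alpha_0-\Psi(0))}\int_{\mathbb R} e^{-2\sigma}e^{\pm iA_mv(\sigma)}\,\chi\Big(\pm\big(v(\sigma)-\Psi(0)/A_m\big)\Big)\,d\sigma .$$
The integrands are supported where $\frac12\le|v|\le2$. The only critical point of $v$ in this set is $\tau_0$, and it occurs for the sign $+$. By stationary phase, the component containing $\tau_0$ contributes a term of modulus $(c+o(1))A_m^{-1/2}$, with $c>0$.

There are boundedly many other components per unit of $\sigma$, and none for very negative $\sigma$. On them $|v'|\ge ce^{5\sigma}$ and $|v''|\le Ce^{5\sigma}$. Using $v$ as the variable of integration and integrating by parts once shows that their total contribution is $O(A_m^{-1})$.

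Since $e^{-4\pi m}\asymp A_m^{-2/5}$, we conclude that $|I_m|\asymp A_m^{-9/10}$. This contradicts (13). ∎

## E Limitations and future work

- **Dimension and degree.** We do not know whether polynomial examples like those of Theorem 4.1 or Proposition 5.1 exist in dimensions two or three. We give no numerical bound on the degree $d$ in Proposition 3.1, and the estimates are asymptotic.
- **Degenerate input.** In (2), the input matrix vanishes on a plane and to high order at the origin. We use this to cover all analytic critics. Our results do not address problems with a controllable linearization, such as the inverted pendulum.
- **Values and policies.** Theorem 4.5 bounds the policies from below, while the values still decrease monotonically. Corollary 4.4 concerns accurate policy evaluation. Neither result prevents an inexact or regularized iteration from converging to $V^*$, and finding such an iteration for degenerate problems is left open.
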